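# Moment Propagation and the Marginal Likelihood: A Sharp Factor of Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment propagation (MP) fits posterior marginals without optimising any objective. We ask what its output says about the marginal likelihood. For a class of latent variable models that includes probit regression, every fixed point yields an explicit lower bound, and a linearised form of the iteration increases the Gaussian evidence lower bound at every step, with no damping. We then turn to symmetric mixtures of Gaussians and of regressions, whose posteriors can have many modes. For every data set and dimension, every centred fixed point determines the log marginal likelihood, measured from the centred mean field bound, to within a factor of three. The linearised iteration approaches this guarantee at an explicit geometric rate. Unless P = NP, no polynomial time algorithm achieves a smaller factor. The threshold is three for every bounded symmetric latent distribution with the Lee–Yang property.

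**Keywords:** Moment Propagation, Marginal Likelihood, Mixture Models, Hardness of Approximation.

## 1 Introduction

Ormerod and Yu (2022) proposed MP to correct the variances of mean field variational Bayes (MFVB). Each parameter block is updated through the laws of total expectation and variance, followed by moment matching. They point out that this gives up the evidence lower bound (ELBO). Their theory, and that of the revised paper by Ormerod et al., concerns exactly solvable models and large samples.

We ask whether the MP equations nevertheless control the marginal likelihood, including when the posterior is far from Gaussian. They do, because the law of total variance forces an averaged curvature matrix to be positive definite at every fixed point. In symmetric models this matrix gives a Gaussian envelope of the whole posterior, including all of its modes.

The closest earlier work is of three kinds. First, Katsevich and Rigollet (2024) bound the error of Gaussian variational Bayes (GVB) for posteriors concentrated near one mode. Lambert et al. (2022) identify the Gaussian moment equations of a Langevin diffusion with a gradient flow of the ELBO, and Diao et al. (2023) analyse a discretisation with a restricted step size. MP instead propagates moments through a full Gibbs sweep.

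Second, the marginal likelihoods of our mixtures are partition functions of Ising models with positive semidefinite interactions. Risteski (2016) and Jain et al. (2019) give additive guarantees for Ising log partition functions. Li and Risteski (2016) give multiplicative guarantees for convex relaxations, with factor 50 for ferromagnets and \(O(\log n)\) in general. Their target includes the baseline \(n\log 2\). We subtract this baseline, which makes a multiplicative guarantee stronger. We know of no published constant factor for the resulting problem.

Third, when the signal is very strong the problem becomes that of maximising a positive semidefinite form over \(\{\pm1\}^n\). Its approximation threshold is \(\pi/2\) (Nesterov, 1998; Briët et al., 2017). The threshold for the marginal likelihood turns out to be larger.

Our contributions are the following.

1. Every MP fixed point gives a lower bound on the marginal likelihood that is at least its own ELBO (Result 1).
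2. Linearised MP is an ascent method for the Gaussian ELBO (Result 2).
3. In symmetric models, every centred fixed point gives upper and lower bounds within a factor of three, and linearised MP approaches this guarantee geometrically (Results 3 and 4).
4. The factor three is sharp for MP, and improving it by any method is NP-hard (Result 5).

Section 2 sets out the models. Section 3 treats MP in general, Section 4 treats symmetric models, and Section 5 establishes sharpness. Section 6 discusses limitations. Proofs are in the appendices.

## 2 Models and variational bounds

Consider parameter blocks \(\beta\in\mathbb R^p\) and \(a\in\mathbb R^n\) with joint distribution

\[
p(y,\beta,da)=p_0\,\phi_p(\beta)\exp(a^TZ\beta)\prod_{i=1}^n\nu(da_i). \tag{1}
\]

Here \(\phi_p\) is the standard Gaussian density. The constant \(p_0\) and the matrix \(Z\), with rows \(z_i^T\), depend on the data. The probability distribution \(\nu\) is non-degenerate, and its cumulant generating function \(\psi\) is finite with \(\psi''\) bounded. We assume \(p(y)<\infty\). We also take \(Z\) to have full column rank, since the component of \(\beta\) in its kernel can be integrated out.

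In each example below the coefficients have prior \(\theta\sim N_p(0,D^{-1})\). Completing the square gives (1) with \(\beta=S^{-1/2}\theta\) and an explicit \(p_0\).

- **Probit regression.** Here \(S=(X^TX+D)^{-1}\), \(z_i=(2y_i-1)S^{1/2}x_i\), and \(\nu\) is half-normal.
- **Symmetric mixture of regressions.** Let \(y_i\sim N(a_ix_i^T\theta,1)\), with \(\nu\) uniform on \(\{\pm1\}\). Here \(S=(X^TX+D)^{-1}\) and \(z_i=y_iS^{1/2}x_i\).
- **Symmetric Gaussian mixture.** Let \(y_i\sim N_p(a_i\theta,I)\), with the same \(\nu\). Here \(S=(nI+D)^{-1}\) and \(z_i=S^{1/2}y_i\).

The intractable part of the log marginal likelihood is

\[
\Gamma=\log\frac{p(y)}{p_0}
=\log\int\phi_p(\beta)\,e^{\sum_i\psi(z_i^T\beta)}d\beta
=\log\mathbb E_\nu\,e^{\|Z^Ta\|^2/2}. \tag{2}
\]

For \(q(\beta)=N(\mu,\Sigma)\), the GVB lower bound on \(\Gamma\) is

\[
f(\mu,\Sigma)=\sum_i\mathbb E_q\,\psi(z_i^T\beta)-\tfrac12\left\{\|\mu\|^2+\operatorname{tr}\Sigma-p-\log|\Sigma|\right\}.
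\]

It satisfies \(\Gamma-f(\mu,\Sigma)=\mathrm{KL}(q,p(\beta\mid y))\). For matrices, \(\|\cdot\|\) and \(\|\cdot\|_F\) denote the operator and Frobenius norms.

## 3 Moment propagation

Write \(u=Z^Ta\). The full conditional of \(\beta\) is \(N(u,I)\). Given \(\beta\), the \(a_i\) are independent with means \(\psi'(z_i^T\beta)\) and variances \(\psi''(z_i^T\beta)\). For \(q=N(\mu,\Sigma)\), define

\[
v_i=z_i^T\Sigma z_i,\qquad d_i=\mathbb E_q\,\psi''(z_i^T\beta),\qquad A=Z^T\operatorname{diag}(d)Z,\qquad H=I-A.
\]

Note that \(A\succ0\). Let \(m(\beta)=\mathbb E(u\mid y,\beta)=Z^T\psi'(Z\beta)\). Gaussian integration by parts gives

\[
m(\beta)=\mathbb E_q\,m(\beta)+A(\beta-\mu)+e(\beta), \tag{3}
\]

where \(e\) is orthogonal in \(L^2(q)\) to all affine functions. Put \(R=\mathbb V_q\{e(\beta)\}\). Under \(q(\beta)p(a\mid y,\beta)\),

\[
\operatorname{Cov}(u,\beta)=A\Sigma,\qquad \mathbb V(u)=A+A\Sigma A+R. \tag{4}
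\]

This leads to the following iteration.

> **Algorithm 1: MP for model (1)**
>
> **Require:** \(Z\), \(\omega\in[0,1]\), and an initial \(\mu\). Set \(\Sigma=I\).
>
> **Repeat** until convergence: replace \((\mu,\Sigma)\) by
> \[
> \mu^+=\mathbb E_q\,m(\beta),\qquad \Sigma^+=I+A+A\Sigma A+\omega R .
> \]

The choice \(\omega=1\) is MP with exact moments. The choice \(\omega=0\) replaces \(m\) by its best affine approximation, a device known in filtering as statistical linearisation (Gelb, 1974). We call it *linearised MP*. One step needs \(O(n)\) univariate integrals and \(O(np^2)\) arithmetic operations.

For probit regression, linearised MP is Algorithm 6 of Ormerod and Yu (2022), with exact univariate integrals and one change. The derivative in their last covariance term is averaged over \(q\) instead of being evaluated at the mean.

### 3.1 A lower bound at every fixed point

When \(H\succ0\), define

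\[
F(q)=\sum_i\left\{\mathbb E_q\,\psi(z_i^T\beta)-\tfrac12d_iv_i\right\}-\tfrac12\|\mu\|^2-\tfrac12\log|H|.
\]

Since \(\sum_id_iv_i=\operatorname{tr}(A\Sigma)\),

\[
F(q)=f(\mu,\Sigma)+\mathrm{KL}\big(q,N(\mu,H^{-1})\big). \tag{5}
\]

Thus \(F\) adds a nonnegative term to the ELBO, and Jensen's inequality alone does not show that it is a lower bound.

**Result 1.** *At every fixed point of Algorithm 1, for every \(\omega\in[0,1]\), we have \(H\succ0\), \(\Sigma\succeq H^{-1}\), and*

\[
f(\mu,\Sigma)\le F(q)\le\Gamma .
\]

*The first inequality is an equality exactly when \(\omega R=0\), in which case \(\Sigma=H^{-1}\).*

In particular, fixed points of linearised MP solve the GVB stationarity equations of Opper and Archambeau (2009).

### 3.2 Convergence

Linearised MP also has a monotone objective. No log-concavity is needed, and \(H\) may be indefinite along the way.

**Result 2.** *Let \(\omega=0\) and \(\Sigma\succeq I\), as holds at every iterate. Put*

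\[
\Delta=\tfrac12\left[\log|\Sigma^+|-\log|\Sigma|-\operatorname{tr}\{H(\Sigma^+-\Sigma)\}\right].
\]

*Then \(\|(\Sigma^+)^{-1}-H\|_F^2\le2\|A\|\Delta\), and*

\[
f(\mu^+,\Sigma^+)-f(\mu,\Sigma)\ge\tfrac12\|\mu^+-\mu\|^2+\frac{\Delta}{9(1+\|A\|)} .
\]

*The right-hand side is positive unless \((\mu,\Sigma)\) is a fixed point.*

## 4 Symmetric latent variable models

From now on we assume the following Lee–Yang condition.

**(LY)** The distribution \(\nu\) is symmetric, has variance one, and is supported in \([-M,M]\). All complex zeros of its moment generating function are purely imaginary.

Both mixtures in Section 2 satisfy (LY), since their moment generating function is \(\cosh t\). So do standardised uniform distributions on an interval or on an equally spaced grid.

The posterior mean of \(\beta\) is now zero, and Algorithm 1 started at \(\mu=0\) keeps \(\mu=0\). We call such approximations *centred*. The centred MFVB solution is \(q(\beta)=N(0,I)\), \(q(a_i)=\nu\), and its ELBO is \(\log p_0\). Hence \(\Gamma\) is exactly the gap left by centred MFVB.

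For a centred fixed point write

\[
B=\sum_i\left\{\mathbb E_q\,\psi(z_i^T\beta)-\tfrac12d_iv_i\right\},\qquad \ell=-\tfrac12\log|H|,
\]

so that \(F(q)=B+\ell\). Let \(f^*=\sup_\Sigma f(0,\Sigma)\).

**Result 3.** *Assume (LY). For every \(Z\) and \(\omega\in[0,1]\), Algorithm 1 has a centred fixed point. At each such point, \(\ell>0\), \(0\le B\le\frac14\sum_iv_i^2\), and*

\[
f^*\;\le\;F(q)\;\le\;\Gamma\;\le\;3B+\ell\;\le\;3F(q).
\]

So MP closes at least one third of the gap, whichever centred fixed point it reaches. There is no condition on \(n\), \(p\), the design or the signal strength, and the data need not come from the model. The computable interval \([B+\ell,\,3B+\ell]\) can be much narrower than the worst case. For example, its width is \(O(p^2/n)\) when all \(v_i=O(p/n)\).

MFVB has no such guarantee, even at its global optimum. Its best bound on \(\Gamma\) is \(\max_\mu\{\sum_i\psi(z_i^T\mu)-\|\mu\|^2/2\}\). This is zero whenever \(\|Z\|\le1\), because \(\psi(t)\le t^2/2\), whereas \(\Gamma\ge\|Z\|_F^2/2\) by Jensen's inequality.

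The upper bound uses a quadratic majorant of \(\psi\), an idea due for \(\log\cosh\) to Jaakkola and Jordan (2000). The use of a local matrix condition as a global certificate also has a parallel in semidefinite programming (Boumal et al., 2016). The additional facts here are that MP supplies curvatures \(d_i\) for which the envelope is integrable, and that the corresponding intercepts sum to at most \(3B\).

**Result 4.** *Assume (LY), and put \(K=1+M^2n\|Z\|^2\). Linearised MP has exactly one centred fixed point, which maximises \(f(0,\cdot)\). Its iterates from \((0,I)\) satisfy*

\[
\Gamma\ge f(0,\Sigma^{(t)})\ge\left(1-e^{-t/(9K^4)}\right)f^*\ge\left(1-e^{-t/(9K^4)}\right)\frac{\Gamma}{3}.
\]

A factor \(3+\delta\) is therefore reached in a number of steps polynomial in \(n\), \(\|Z\|\) and \(\log(1/\delta)\). We have not tried to optimise the power of \(K\).

## 5 Sharpness of the factor three

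Say that an algorithm approximates \(\Gamma\) within a factor \(\lambda\) if it returns a number in \([\Gamma/\lambda,\Gamma]\).

**Result 5.** *Fix any \(\nu\) satisfying (LY) and any \(\delta\in(0,2)\).*

1. *There is a matrix \(Z\) with \(p=1\) such that \(\Gamma>(3-\delta)F(q)\) at every centred fixed point, for every \(\omega\).*
2. *It is NP-hard to approximate \(\Gamma\) within a factor \(3-\delta\), given a rational matrix \(Z\) with \(\|Z\|\le2\).*

For the mixture of regressions, any such \(Z\) arises from \(y_i=3\), \(X=Z/3\) and \(D=I-X^TX\). On these instances \(K=O(n)\), so Results 4 and 5 match.

The hard instances have \(\|Z\|\) close to one, where the posterior begins to split into modes. The quadratic terms of the log posterior then nearly cancel, and the fourth cumulant of \(\nu\) takes over. The constant three is the fourth moment of a standard Gaussian, which explains why it does not depend on \(\nu\).

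The reduction starts from the \(\ell_4\) Grothendieck problem of Kindler et al. (2010), whose sharp NP-hardness is due to Guruswami et al. (2016). It repeats rows to turn an integral into a maximisation, a device also used for permanents by Ebrahimnejad et al. (2025).

## 6 Conclusion

Although MP is defined without an objective, its fixed points bound the marginal likelihood from below. Under (LY), centred fixed points also bound it from above, with the best worst-case ratio available in polynomial time unless P = NP.

There are several limitations. A constant factor on the log scale is coarse, and it does not imply accurate posterior variances. We prove convergence only for the linearised iteration; for exact MP we prove existence and a guarantee at every centred fixed point. We make no upper bound claim for uncentred fixed points, and we do not analyse the delta method updates of Ormerod and Yu (2022). Finally, some condition like (LY) is necessary, since no constant factor holds when \(\nu\) has a positive fourth cumulant (Appendix D.4).

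## Appendix A: Proof of Result 1

Let \(w\) be a unit eigenvector of \(A\) with eigenvalue \(\alpha>0\). The fixed point equation gives

\[
(1-\alpha^2)\,w^T\Sigma w\ge1+\alpha .
\]

Hence \(\alpha<1\), so \(H\succ0\). Since \(H^{-1}=I+A+AH^{-1}A\), subtracting and iterating gives

\[
\Sigma-H^{-1}=\omega\sum_{k\ge0}A^kRA^k\succeq0 .
\]

Together with (5), this proves everything except \(F(q)\le\Gamma\).

Under the posterior, \(\beta-u\sim N(0,I)\). Let \(\Omega\) be the covariance of \(\beta-u\) under \(q(\beta)p(a\mid y,\beta)\). The data processing inequality and the maximum entropy property of the Gaussian give

\[
\Gamma-f(\mu,\Sigma)=\mathrm{KL}\big(q(\beta)p(a\mid y,\beta),\,p(\beta,a\mid y)\big)
\ge\tfrac12\left(\operatorname{tr}\Omega-p-\log|\Omega|\right). \tag{6}
\]

At a fixed point \(\mathbb V(u)\succeq\Sigma-I\), so (4) implies

\[
\Omega=\Sigma-A\Sigma-\Sigma A+\mathbb V(u)\succeq H\Sigma+\Sigma H-I .
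\]

The matrix \(H\Sigma\) is similar to \(H^{1/2}\Sigma H^{1/2}\succeq I\). Its eigenvalues \(\lambda_j\) are therefore real and at least one. Choose a real orthonormal basis in which \(H\Sigma\) is triangular. In this basis \(\Omega_{jj}\ge2\lambda_j-1\ge\lambda_j\).

The function \(k(x)=x-1-\log x\) increases on \([1,\infty)\). By Hadamard's determinant inequality, the right-hand side of (6) is at least

\[
\tfrac12\sum_jk(\Omega_{jj})\ge\tfrac12\sum_jk(\lambda_j)=\mathrm{KL}\big(q,N(\mu,H^{-1})\big).
\]

Equation (5) completes the proof. ∎

## Appendix B: Proof of Result 2

### B.1 Coupling successive iterates

For \(s\in[0,1]\) put

\[
C_s=A+sH,\qquad X_s=A\Sigma A+2sA+s^2H .
\]

Then \(C_s\succ0\), \(X_s'=2C_s\), \(X_0=A\Sigma A\) and \(X_1=\Sigma^+\).

Let \(\beta\sim q\), and solve

\[
Y_s'=C_sX_s^{-1}Y_s,\qquad Y_0=A(\beta-\mu).
\]

The covariance of \(Y_s\) and the matrix \(X_s\) solve the same linear differential equation with the same initial value. Thus \(Y_s\sim N(0,X_s)\), and Cauchy–Schwarz gives

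\[
\mathbb E\|Y_1-Y_0\|^2\le\int_0^1\operatorname{tr}(C_s^2X_s^{-1})\,ds .
\]

The vector \(\beta^+=\mu^++Y_1\) is affine in \(\beta\) and has distribution \(N(\mu^+,\Sigma^+)\). By convexity of \(\psi\) and (3),

\[
\sum_i\mathbb E\{\psi(z_i^T\beta^+)-\psi(z_i^T\beta)\}\ge\mathbb E\{m(\beta)^T(\beta^+-\beta)\}
=\mathbb E\{(\mu^++Y_0)^T(\beta^+-\beta)\}.
\]

Write \(f\) and \(f^+\) for the two values of the ELBO. Completing squares gives

\[
2(f^+-f)\ge\|\mu^+-\mu\|^2+\operatorname{tr}(H\Sigma H)-\mathbb E\|Y_1-Y_0\|^2+\log\frac{|\Sigma^+|}{|\Sigma|}.
\]

Also,

\[
\log\frac{|\Sigma^+|}{|\Sigma|}=2\log|A|+2\int_0^1\operatorname{tr}(C_sX_s^{-1})\,ds. \tag{7}
\]

Work in an orthonormal eigenbasis \(e_1,\dots,e_p\) of \(A\). For each \(j\), abbreviate

\[
\alpha=A_{jj},\quad h=1-\alpha,\quad \sigma=\Sigma_{jj},\quad c=\alpha+sh,\quad w=(X_s^{-1})_{jj}.
\]

The preceding displays give

\[
2(f^+-f)\ge\|\mu^+-\mu\|^2+\sum_jQ_j,\qquad
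Q_j=h^2\sigma+2\log\alpha+\int_0^1c(2-c)w\,ds. \tag{8}
\]

### B.2 Two identities

The vector \(r_j=(c^2I-hX_s)e_j\) does not depend on \(s\), since its derivative is \(2h(cI-C_s)e_j=0\). Define

\[
\gamma_j(s)=c^{-2}\,r_j^TX_s^{-1}r_j\ge0 .
\]

Using \(h(X_s)_{jj}=c^2-\alpha^2+\alpha^2h\sigma\), we find

\[
\gamma_j(s)=c^2w-2h+\frac{h^2(X_s)_{jj}}{c^2}=c^2w-h+\frac{\alpha^2}{c^2}(h^2\sigma-h). \tag{9}
\]

We use the elementary integrals

\[
\int_0^1\frac hc\,ds=-\log\alpha,\qquad \int_0^1\frac{ds}{c^2}=\frac1\alpha,\qquad \int_0^1\frac{ds}{c^3}=\frac{1+\alpha}{2\alpha^2}.
\]

With (9), they give

\[
Q_j=\int_0^1\frac{2-c}{c}\,\gamma_j\,ds,\qquad
\Delta_j:=\int_0^1\frac{\gamma_j}{c}\,ds=\int_0^1cw\,ds+\log\alpha+\frac{1+\alpha}{2}(h^2\sigma-h). \tag{10}
\]

Since \((\Sigma^+-\Sigma)_{jj}=(1+\alpha)(1-h\sigma)\), equation (7) shows that \(\sum_j\Delta_j=\Delta\).

The matrices \(X_s\) increase with \(s\), so \(c^2\gamma_j(s)\) is nonincreasing. Therefore

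\[
\frac{1+\alpha}{2\alpha^2}\,\gamma_j(1)\le\Delta_j\le\frac{1+\alpha}{2}\,\gamma_j(0). \tag{11}
\]

Put \(G=(\Sigma^+)^{-1}-H\). By (9), \(\gamma_j(1)=(G\Sigma^+G)_{jj}\). As \(\Sigma^+\succeq I\), the first inequality in (11) yields \(\|G\|_F^2\le2\|A\|\Delta\).

### B.3 Comparing \(Q_j\) with \(\Delta_j\)

If \(\alpha\le3/2\), then \(2-c\ge1/2\), and (10) gives \(\Delta_j\le2Q_j\).

Suppose \(\alpha>3/2\). Since \(\Sigma\succeq I\), we have \(X_s\succeq A^2\) and \(w\le\alpha^{-2}\). As \(1\le c\le\alpha\),

\[
c(2-c)w\ge-\max(1-2/\alpha,\,0)\ge-\log\alpha .
\]

Hence \(Q_j\ge h^2\sigma\) by (8). Moreover,

\[
\gamma_j(0)=(\Sigma^{-1})_{jj}-2h+h^2\sigma\le(1+|h|)^2\sigma\le9h^2\sigma .
\]

By (11), \(\Delta_j\le\frac92(1+\alpha)Q_j\).

In both cases \(\Delta_j\le\frac92(1+\|A\|)Q_j\), and (8) gives the stated increase. Finally, if \(\Delta=0\) then every \(r_j=0\). At \(s=0\) this says \(A(I-\Sigma H)A=0\). Thus \(\Sigma=H^{-1}\), and so \(\Sigma^+=\Sigma\). ∎

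## Appendix C: Derivations for symmetric models

### C.1 A scalar inequality

Under (LY), the moment generating function is even and entire of exponential type. Hadamard's factorisation theorem gives the product representation used by Newman (1975):

\[
\psi(t)=\sum_k\log(1+t^2/t_k^2),\qquad t_k>0,\qquad \sum_k2t_k^{-2}=1 .
\]

Put \(\kappa=\frac12\sum_kt_k^{-4}\). Then

\[
\psi''\le1,\qquad \tfrac12t^2-\kappa t^4\le\psi(t)\le\tfrac12t^2,\qquad \psi(t)=\tfrac12t^2-\kappa t^4+O(t^6). \tag{12}
\]

The fourth cumulant of \(\nu\) is \(-24\kappa=\mathbb E_\nu a_i^4-3\ge-2\), so \(0<\kappa\le1/12\).

Let \(g\sim N(0,1)\), and define

\[
\Psi(v)=\mathbb E\,\psi(\sqrt v\,g),\qquad b(v)=\Psi(v)-v\Psi'(v).
\]

For centred \(q\), the heat equation gives \(d_i=2\Psi'(v_i)\). Hence \(B=\sum_ib(v_i)\).

**Lemma 1.** *The function \(\Psi\) is concave, and \(0\le b(v)\le3\kappa v^2\). For all \(t\in\mathbb R\) and \(v\ge0\),*

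\[
\psi(t)\le3b(v)+\Psi'(v)\,t^2 . \tag{13}
\]

*Proof.* Frullani's integral gives

\[
\psi(t)=\int_0^\infty(1-e^{-\lambda t^2})\,\rho(d\lambda),\qquad \rho(d\lambda)=\sum_ke^{-\lambda t_k^2}\,\frac{d\lambda}{\lambda},
\]

with \(\int\lambda^2\rho(d\lambda)=2\kappa\). Write \(r=(1+2\lambda v)^{-1/2}\in(0,1]\). Then

\[
\Psi=\int(1-r)\,d\rho,\quad \Psi'=\int\lambda r^3d\rho,\quad \Psi''=-3\int\lambda^2r^5d\rho,\quad b=\int\left(1-\tfrac32r+\tfrac12r^3\right)d\rho .
\]

Thus \(-6\kappa\le\Psi''\le0\). The bounds on \(b\) follow from \(b(0)=0\) and \(b'=-v\Psi''\).

For (13), observe that

\[
1-e^{-\lambda t^2}-\lambda r^3t^2\le\max_{x\ge0}\,(1-e^{-x}-r^3x)=1-r^3+3r^3\log r .
\]

Subtracting the right-hand side from \(3(1-\frac32r+\frac12r^3)\) leaves

\[
2-\tfrac92r+\tfrac52r^3-3r^3\log r .
\]

This vanishes at \(r=1\) and has derivative \(\frac92(r^2-1-r^2\log r^2)\le0\). It is therefore nonnegative on \((0,1]\). Integrating against \(\rho\) proves (13). ∎

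### C.2 Proof of Result 3

We have \(\|u\|^2\le K-1\), with \(K\) as in Result 4. By (4), the centred update is a continuous map of the compact convex set \(\{I\preceq\Sigma\preceq KI\}\) into itself. Brouwer's theorem gives a fixed point.

At any centred fixed point, Result 1 gives \(0\prec H\prec I\), so \(\ell>0\), and it also gives \(F(q)\le\Gamma\). Lemma 1 gives the bounds on \(B\). Summing (13) over the observations,

\[
\sum_i\psi(z_i^T\beta)\le3B+\tfrac12\beta^TA\beta\qquad\text{for all }\beta .
\]

Substitution into (2) gives \(\Gamma\le3B+\ell\).

Finally, concavity of \(\Psi\) gives, for any positive definite \(\Sigma\) and \(T\), with \(H\) evaluated at \((0,\Sigma)\),

\[
f(0,T)\le\bar f(T):=f(0,\Sigma)+\tfrac12\left[\log|T|-\log|\Sigma|-\operatorname{tr}\{H(T-\Sigma)\}\right]. \tag{14}
\]

At a fixed point, \(\bar f\) is maximised at \(T=H^{-1}\), where it equals \(F(q)\) by (5). Hence \(f^*\le F(q)\). ∎

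### C.3 Proof of Result 4

The function \(f(0,\cdot)\) is strictly concave. By Results 1 and 3, any centred fixed point \(\Sigma^*\) for \(\omega=0\) has \(f(0,\Sigma^*)=F(q)\ge f^*\). It is therefore the unique maximiser, and \(f^*\ge\Gamma/3\).

Take any \(\Sigma\succeq I\). In (14), \(\bar f(\Sigma^+)=f(0,\Sigma)+\Delta\), and the gradient of \(\bar f\) at \(\Sigma^+\) is \(G/2\), with \(G\) as in Appendix B.2. On \(\{0\prec T\preceq KI\}\), which contains \(\Sigma^+\) and \(\Sigma^*\), the function \(\bar f\) is strongly concave with modulus \(1/(2K^2)\) in the Frobenius norm. Also \(1+\|A\|\le K\), since \(\psi''\le1\le M\). Result 2 now gives

\[
f^*-f(0,\Sigma)\le\Delta+\tfrac14K^2\|G\|_F^2\le K^3\Delta\le9K^4\{f(0,\Sigma^+)-f(0,\Sigma)\}.
\]

Each step therefore multiplies \(f^*-f\) by at most \(1-1/(9K^4)\). The result follows from \(f(0,I)\ge0\). ∎

## Appendix D: Proof of Result 5

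### D.1 Replicated designs

For a symmetric \(p\times p\) matrix \(W\), let

\[
\operatorname{val}(W)=\max\{x^TWx:\|x\|_4\le1\}.
\]

**Lemma 2.** *Let \(P\) be symmetric and invertible, and put \(J=P^2\). Let \(Z\) consist of \(N\) copies of each row of \(P/\sqrt N\). There is a constant \(c_0>0\), depending only on \(\nu\), such that*

\[
\frac{N\operatorname{val}(I-J^{-1})^2}{16\kappa}\le\Gamma\le\frac{N\operatorname{val}(J-I)^2}{16\kappa-8c_0\operatorname{val}(J-I)}+p\log(1+2NM^2),
\]

*where the upper bound applies whenever its denominator is positive.*

*Proof.* Take \(\mu=\sqrt N P^{-1}x\). Jensen's inequality and (12) give

\[
\Gamma\ge f(\mu,I)\ge N\Big\{\sum_j\psi(x_j)-\tfrac12x^TJ^{-1}x\Big\}\ge N\left\{\tfrac12x^T(I-J^{-1})x-\kappa\|x\|_4^4\right\}. \tag{15}
\]

Maximising over \(x\) proves the lower bound.

For the upper bound, let \(\bar a_j\) be the mean of the \(N\) latent variables belonging to row \(j\). Then \(\|Z^Ta\|^2=N\bar a^TJ\bar a\). Put \(\chi(x)=x^2/2-\psi(x)\) and \(L(x)=x^2/2+\chi(x)\). The even function \(L\) increases on \([0,\infty)\), because \(\psi'(x)\le x\) there. Chernoff's bound with parameter \(x\) gives \(\Pr(|\bar a_j|\ge x)\le2e^{-NL(x)}\). Integrating this tail bound over \([0,M]\),

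\[
\mathbb E_\nu\,e^{NL(\bar a_j)}\le1+2NL(M)\le1+2NM^2 .
\]

By (2) and independence,

\[
\Gamma\le p\log(1+2NM^2)+N\max_{x\in[-M,M]^p}\Big\{\tfrac12x^T(J-I)x-\sum_j\chi(x_j)\Big\}.
\]

The function \(\chi\) is positive away from zero and equals \(\kappa x^4+O(x^6)\). Hence \(\chi(x)\ge\kappa x^4/(1+c_0x^2)\) on \([-M,M]\) for some \(c_0\). Put \(r=\|x\|_4^2\) and \(\eta=\operatorname{val}(J-I)/2\). Since \(x_j^2\le r\), the expression in braces is at most

\[
\eta r-\frac{\kappa r^2}{1+c_0r}.
\]

If this is positive, then \(\kappa r/(1+c_0r)<\eta\), and so \(\kappa/(1+c_0r)>\kappa-c_0\eta\). The maximum is therefore at most \(\eta^2/\{4(\kappa-c_0\eta)\}\), as required. ∎

### D.2 Proof of part 1

Take \(p=1\), \(N=n\) and \(J=1+\varepsilon\). Lemma 2 gives

\[
\frac\Gamma n\ge\frac{\varepsilon^2}{16\kappa(1+\varepsilon)^2}.
\]

At a centred fixed point, all \(v_i\) equal \(v=J\Sigma/n\). Put \(\tau(v)=\mathbb E\{\psi'(\sqrt v\,g)^2\}\le M^2\). The inequalities \(\Sigma\le1+\mathbb V(u)\) and \(A<1\) imply

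\[
v\le2J/n+J^2\tau(v).
\]

The ratio \(\psi'(t)/t=\sum_k2/(t_k^2+t^2)\) strictly decreases in \(|t|\). So \(\tau(v)/v\) strictly decreases from one to zero, and it equals \(1-24\kappa v+O(v^2)\) near zero. Let \(v_\varepsilon\) solve \(\tau(v)/v=J^{-2}\). Then \(v_\varepsilon\sim\varepsilon/(12\kappa)\) as \(\varepsilon\to0\).

For fixed \(\varepsilon\) we obtain \(\limsup_{n\to\infty}v\le v_\varepsilon\), uniformly over \(\omega\) and over centred fixed points. Also \(\ell\le\frac12\log\Sigma\le\frac12\log K=O(\log n)\). By Lemma 1,

\[
\limsup_{n\to\infty}\frac{F(q)}{n}\le3\kappa v_\varepsilon^2\sim\frac{\varepsilon^2}{48\kappa}.
\]

Choosing \(\varepsilon\) small and then \(n\) large proves part 1. ∎

### D.3 Proof of part 2

We use the following theorem of Guruswami et al. (2016). For fixed \(2<r<\infty\) and \(\delta'>0\), it is NP-hard to approximate \(\max\{x^TWx:\|x\|_r\le1\}\), for symmetric \(W\) with zero diagonal, within a factor \((\mathbb E|g|^r)^{2/r}-\delta'\). For \(r=4\) the threshold is \(\sqrt3\).

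Let \(W\ne0\) be a rational instance of size \(p\times p\), scaled so that \(\max_{j,k}|W_{jk}|=1\). Padding with zeros makes \(p\) larger than any given constant. Put \(V=\operatorname{val}(W)\). Then \(\|W\|\le p\) and \(1\le V\le p^{3/2}\), where the lower bound uses a vector with two nonzero entries.

Apply Lemma 2 with

\[
P=I+\tfrac12p^{-3}W,\qquad N=p^8 .
\]

The matrix \(Z\) is rational, has \(p^9\) rows, and satisfies \(\|Z\|=\|P\|\le2\). Both \(J-I\) and \(I-J^{-1}\) differ from \(p^{-3}W\) by \(O(p^{-4})\) in operator norm. Since \(\|x\|^2\le\sqrt p\) on the \(\ell_4\) unit ball, both have value \(p^{-3}V\{1+O(p^{-1/2})\}\). This is \(O(p^{-3/2})\), so Lemma 2 gives

\[
\Gamma=\frac{p^2V^2}{16\kappa}\left\{1+O(p^{-1/2})\right\},
\]

with implied constants depending only on \(\nu\).

An approximation of \(\Gamma\) within \(3-\delta\) thus gives an approximation of \(V\) within \(\sqrt{3-\delta}\,\{1+O(p^{-1/2})\}\). For large \(p\) this is below \(\sqrt3\) by a fixed amount, which proves part 2. ∎

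### D.4 Positive fourth cumulant

Suppose instead that \(\nu\) is bounded and symmetric, with variance one and a positive fourth cumulant. Then \(\psi(x)>x^2/(2J)\) for some \(x\) and some \(J\in(0,1)\). Take \(p=1\) and \(z_i=\sqrt{J/n}\). The first two inequalities in (15) show that \(\Gamma\) grows at least linearly in \(n\).

The centred update converges locally uniformly to \(\Sigma\mapsto1+J+J^2\Sigma\). By the intermediate value theorem it has fixed points tending to \(1/(1-J)\). At these points \(B=O(1/n)\) and \(F(q)\to-\frac12\log(1-J)\). Hence \(\Gamma/F(q)\to\infty\).
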